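# A one-energy proof of the dynamic regret bound for gradient-free online distributed optimization with strongly pseudomonotone gradients

Claude

*Autonomous unpublished manuscript*

**Abstract** Yan, Li, Lu and Xu bounded the expected dynamic regret of a random gradient-free algorithm for online distributed optimization. We give a short, self-contained proof of their theorem. The constraint set is compact and convex, the local costs are smooth, and the gradient of their sum is strongly pseudomonotone. The network is $B$-strongly connected and doubly stochastic, with the usual lower bounds on its weights. We read each update as the minimization of a weighted sum of squared distances to the neighbors. The resulting energy inequality contains a term that absorbs all disagreement among the agents. No convergence theorem for matrix products, average state or consensus recursion is needed. The bound also improves: up to a logarithm, it is of order $T^{3/4}(1+\Theta_T+\sqrt T\sum_j\mu_j)^{1/2}$ for bounded smoothing parameters $\mu_j$, where $\Theta_T$ is the path length of the minimizers.

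**Keywords** Multi-agent system · Online distributed optimization · Strong pseudomonotonicity · Gradient-free method · Dynamic regret

## 1 Introduction

In online distributed optimization, a network of agents tries to follow the minimizer of a changing sum of private costs. For convex costs, projected consensus methods go back to the static problem in [1]. Dynamic regret has been bounded for mirror descent in [2] and for a gradient-free method in [3].

Lu, Jing and Wang [4] treated strongly pseudoconvex sums with exact gradients. Yan, Li, Lu and Xu [5] replaced the gradients by Gaussian difference quotients of the kind studied in [6]. Their Theorem 1 is the subject of this paper.

The proof in [5] has the two stages that are customary in this area. First, the geometric convergence of products of weight matrices is imported from [4]. The iteration is unrolled against these products to bound the distance of each agent from the network average, and then its square. Second, the average is compared with the minimizer. This needs a further lemma on cross terms and the estimation of double sums. Separate consensus estimates also underlie [1–3] and the recent account [7]. The proximal analysis in [8] uses squared step lengths to absorb errors, but it too propagates them through the transition matrices.

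We remove the first stage. One energy inequality bounds the squared distances between each *new* state and the *old* states of its neighbors. These pairs are the edges of a graph on agents and times, which is connected on every block of $B$ steps. The Cauchy–Schwarz inequality along a path therefore controls disagreement and step length together. Strong pseudomonotonicity is then applied directly at the agent whose regret is measured, and completing one square finishes the argument.

The ingredients have clear precedents. The closest are in the theory of pure consensus. Nedić, Olshevsky, Ozdaglar and Tsitsiklis [9] sum the loss of a quadratic energy over blocks of $B$ steps, and Nedić and Liu [10, Lemma 3] bound such a loss from below along a path. Path arguments of this type are classical for Markov chains [11]. We also use the three-point inequality for proximal steps [12], the telescoping against a moving comparator from [13], and the Gaussian moment calculation from [6]. Our contribution is to run the path argument across time, on the actual iterates, and to use it inside the optimization inequality. Every ingredient is proved below.

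Section 2 describes the setting. Section 3 states and proves the theorem, Section 4 works out an example, and Section 5 concludes. The three short lemmas are proved in the Appendix.

**Notations** The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are Euclidean, and $\|x\|_P^2=x^{\mathrm T}Px$. The extreme eigenvalues of a symmetric matrix $P$ are $\lambda_{\min}(P)$ and $\lambda_{\max}(P)$. Sums over $j$ and $l$ run over the agents $\mathcal V=\{1,\dots,n\}$.

## 2 Problem formulation

### 2.1 Basic graph theory

At time $t\ge0$, agent $j$ gives weight $w_{jl}(t)\ge0$ to the state of agent $l$. The digraph $\mathcal G(t)$ contains the edge $(l,j)$ when $w_{jl}(t)>0$.

**Assumption 1** Each matrix $W(t)=(w_{jl}(t))$ is doubly stochastic. Its diagonal entries and its nonzero entries are at least a fixed $\eta>0$. For some integer $B\geq1$ and all $k\ge0$, the union of the graphs $\mathcal G(t)$ over $kB\le t<(k+1)B$ is strongly connected.

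For any array of points $z_j(t)\in\mathbb R^m$, put

$$
S(t)=\sum_{j,l}w_{jl}(t)\|z_j(t+1)-z_l(t)\|^2,\qquad
\delta(t)=\operatorname{diam}\{z_j(t),\,z_j(t+1):j\in\mathcal V\}.
$$

Connectivity is used only in the next lemma, which does not involve the algorithm.

**Lemma 1** *Under Assumption 1, every array of points satisfies*

$$
\sum_{t\ge0}\delta(t)^2\le\Lambda\sum_{t\ge0}S(t),\qquad \Lambda=\frac{nB(B+1)}{\eta}. \tag{1}
$$

*Proof* See the Appendix. □

### 2.2 Online distributed optimization

Agent $j$ has a deterministic sequence of costs $\psi_j^t:\mathbb R^m\to\mathbb R$. It can evaluate $\psi_j^t$ after choosing its state $z_j(t)$. The common objective at time $t$ is $\psi^t=\sum_j\psi_j^t$, to be minimized over a set $\Omega\subset\mathbb R^m$.

**Assumption 2** The set $\Omega$ is compact, convex and not empty.

**Assumption 3** There is $\beta>0$ such that, for all $t$ and all $x,y\in\Omega$,

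$$
\langle\nabla\psi^t(y),x-y\rangle\ge0\quad\Longrightarrow\quad
\langle\nabla\psi^t(x),x-y\rangle\ge\beta\|x-y\|^2 .
$$

**Assumption 4** Each $\psi_j^t$ is differentiable, its gradient is $L_1$-Lipschitz on $\mathbb R^m$, and $\|\nabla\psi_j^t\|\le L_0$ on $\Omega$.

These are the hypotheses of [5], with two tacit conventions written out: the lower bound $\eta$, and regularity at the query points outside $\Omega$. Remark 1 shows that this loses nothing relative to [5].

Let $z^*(t)$ minimize $\psi^t$ on $\Omega$. The dynamic regret of agent $i$ and the path length of the minimizers are

$$
\mathcal R_i^d(T)=\sum_{t=0}^T\big(\psi^t(z_i(t))-\psi^t(z^*(t))\big),\qquad
\Theta_T=\sum_{t=0}^T\|z^*(t+1)-z^*(t)\|.
$$

### 2.3 Online distributed gradient-free algorithm

Fix a symmetric positive definite matrix $P$, smoothing parameters $\mu_j>0$, integers $Q_j\ge1$ and initial states $z_j(0)\in\Omega$. Let the $\xi_{j,q}(t)$ be independent standard Gaussian vectors in $\mathbb R^m$. The algorithm of [5] is

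$$
\begin{aligned}
g_j(t)&=\frac1{Q_j}\sum_{q=1}^{Q_j}\frac{\psi_j^t(z_j(t)+\mu_j\xi_{j,q}(t))-\psi_j^t(z_j(t))}{\mu_j}\,\xi_{j,q}(t),\\
z_j(t+1)&=\arg\min_{z\in\Omega}\Big\{z^{\mathrm T}Pz+\Big\langle\alpha(t)g_j(t)-2P\sum_lw_{jl}(t)z_l(t),\,z\Big\rangle\Big\}.
\end{aligned} \tag{2}
$$

The rows of $W(t)$ sum to one. Adding a term independent of $z$ therefore puts the update in the form that we shall use:

$$
z_j(t+1)=\arg\min_{z\in\Omega}\Big\{\sum_lw_{jl}(t)\|z-z_l(t)\|_P^2+\alpha(t)\langle g_j(t),z\rangle\Big\}. \tag{3}
$$

## 3 Main results

Write $\kappa=\operatorname{diam}\Omega$, $h=\max_{z\in\Omega}\|z\|$, $\varepsilon=\lambda_{\min}(P)$, $M=n\lambda_{\max}(P)$, and

$$
b_j=\tfrac12\mu_jL_1(m+3)^{3/2},\qquad b=\sum_jb_j,\qquad K=n\big((m+4)L_0+\kappa L_1\big).
$$

**Theorem 1** *Let Assumptions 1–4 hold, and run (2) with $\alpha(t)=c/\sqrt{t+1}$, where $c>0$. For every $i\in\mathcal V$ and $T\ge1$,*

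$$
\mathbb E\,\mathcal R_i^d(T)\le nL_0(T+1)^{3/4}\sqrt{A_T}, \tag{4}
$$

*where*

$$
A_T=\frac{M\kappa(\kappa+2\Theta_T)}{c\beta}+\frac{2\kappa b\sqrt{T+1}}{\beta}+\frac{c\Lambda(K+b)^2}{4\beta\varepsilon}\big(1+\ln(T+1)\big).
$$

*In particular, with $\upsilon=2\beta$ and $F_1=L_1\kappa c(m+3)^{3/2}$,*

$$
\mathbb E\,\mathcal R_i^d(T)\le nL_0\sqrt{\Gamma+\frac{F_1T}{\upsilon\ln(T+1)}\sum_j\mu_j+\frac{16hM\Theta_T}{c\upsilon\ln2}}\;(T+1)^{3/4}\sqrt{\ln(T+1)}, \tag{5}
$$

*where the constant*

$$
\Gamma=\frac1{\ln2}\Big[\frac{M\kappa^2}{c\beta}+2\kappa^2(1+c^{-2})+\frac{c\Lambda}{2\beta\varepsilon}\Big(K+\frac{2\beta\kappa}{c}\Big)^2\Big]
$$

*does not depend on $T$, $\Theta_T$ or the $\mu_j$.*

Inequality (5) is Theorem 1 of [5], with our own value of $\Gamma$. The value printed there involves mixing constants of which only the existence is asserted, while ours is explicit and polynomial in $n$, $B$ and $1/\eta$. We read the undefined $k$ of [5] as the diameter $\kappa$. We read $\upsilon$ and the unsubscripted $\mu$ as the modulus in its inequality (48), which is $2\beta$.

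Inequality (4) says more. The logarithm no longer multiplies $\Theta_T$, and the factor $T$ in front of $\sum_j\mu_j$ becomes $\sqrt{T+1}$. The expected regret is thus $o(T)$ whenever $\Theta_T=o(\sqrt T)$ and the $\mu_j$ are chosen to tend to zero with the horizon, at any rate.

Two more lemmas are needed. The first concerns the estimator. Let $\mathcal F_t$ be generated by the Gaussian vectors drawn before time $t$, so that all $z_j(t)$ are $\mathcal F_t$-measurable.

**Lemma 2** *Under Assumptions 2 and 4,*

$$
\big\|\mathbb E[g_j(t)\mid\mathcal F_t]-\nabla\psi_j^t(z_j(t))\big\|\le b_j,\qquad
\big(\mathbb E\|g_j(t)\|^2\big)^{1/2}\le(m+4)L_0+b_j. \tag{6}
$$

*Proof* See the Appendix. □

The second is the energy inequality. Fix $T$. Steps after time $T$ do not affect $\mathcal R_i^d(T)$, so in the analysis we set $\alpha(t)=0$ for $t>T$. This avoids an incomplete last block.

**Lemma 3** *Under Assumptions 1 and 2, every realization of (3) satisfies*

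$$
\varepsilon\sum_{t\ge0}S(t)\le M\kappa(\kappa+2\Theta_T)+\sum_{t=0}^T\alpha(t)X(t), \tag{7}
$$

*where $X(t)=\sum_j\langle g_j(t),z^*(t)-z_j(t+1)\rangle$.*

*Proof* See the Appendix. □

**Proof of Theorem 1** Fix $i$, and put $e(t)=z^*(t)-z_i(t)$ and $d(t)=(\mathbb E\,\delta(t)^2)^{1/2}$. Split $X(t)$ as

$$
X(t)=\langle\nabla\psi^t(z_i(t)),e(t)\rangle+\sum_j\langle g_j(t)-\nabla\psi_j^t(z_i(t)),e(t)\rangle+\sum_j\langle g_j(t),z_i(t)-z_j(t+1)\rangle .
$$

We bound the three terms in turn.

- Since $z^*(t)$ minimizes $\psi^t$ on a convex set, $\langle\nabla\psi^t(z^*(t)),z_i(t)-z^*(t)\rangle\ge0$. By Assumption 3, the first term is at most $-\beta\|e(t)\|^2$.
- The vector $e(t)$ is $\mathcal F_t$-measurable and has norm at most $\kappa$. Also $\|\nabla\psi_j^t(z_j(t))-\nabla\psi_j^t(z_i(t))\|\le L_1\delta(t)$. By (6), the second term has expectation at most $\kappa b+n\kappa L_1d(t)$.
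- The third term is at most $\delta(t)\sum_j\|g_j(t)\|$. By Cauchy–Schwarz and (6), its expectation is at most $(n(m+4)L_0+b)\,d(t)$.

Adding these bounds and completing a square gives

$$
\begin{aligned}
\alpha(t)\,\mathbb EX(t)+\beta\alpha(t)\,\mathbb E\|e(t)\|^2
&\le\kappa b\,\alpha(t)+(K+b)\alpha(t)d(t)\\
&\le\kappa b\,\alpha(t)+\frac{\Lambda(K+b)^2}{4\varepsilon}\alpha(t)^2+\frac\varepsilon\Lambda d(t)^2 .
\end{aligned} \tag{8}
$$

Take expectations in (7) and insert (8). By Lemma 1, the left side of (7) has expectation at least $\frac\varepsilon\Lambda\sum_{t=0}^Td(t)^2$. The terms $d(t)^2\le\kappa^2$ therefore cancel, leaving

$$
\beta\sum_{t=0}^T\alpha(t)\,\mathbb E\|e(t)\|^2\le M\kappa(\kappa+2\Theta_T)+\kappa b\sum_{t=0}^T\alpha(t)+\frac{\Lambda(K+b)^2}{4\varepsilon}\sum_{t=0}^T\alpha(t)^2 .
$$

The right side is at most $c\beta A_T$, because $\sum_{t\le T}\alpha(t)\le2c\sqrt{T+1}$ and $\sum_{t\le T}\alpha(t)^2\le c^2(1+\ln(T+1))$. On the left, $\alpha(t)\ge c/\sqrt{T+1}$. Hence $\sum_{t\le T}\mathbb E\|e(t)\|^2\le\sqrt{T+1}\,A_T$. Since $\psi^t$ is $nL_0$-Lipschitz on $\Omega$,

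$$
\mathbb E\,\mathcal R_i^d(T)\le nL_0\sum_{t=0}^T\mathbb E\|e(t)\|\le nL_0\Big((T+1)\sum_{t=0}^T\mathbb E\|e(t)\|^2\Big)^{1/2}.
$$

This proves (4).

It remains to put the bound in the form (5). Note that $F_1T\sum_j\mu_j/\upsilon=c\kappa bT/\beta$. If $b\ge2\beta\kappa/c$, this quantity is at least $2\kappa^2T\ge\kappa^2\sqrt{T+1}$, and (5) follows from the trivial bound $\mathcal R_i^d(T)\le nL_0\kappa(T+1)$. If $b<2\beta\kappa/c$, use $2\sqrt{T+1}\le cT+c+c^{-1}$, $\kappa\le2h$ and $1+\ln(T+1)\le2\ln(T+1)/\ln2$. They give

$$
A_T\le\Gamma\ln(T+1)+\frac{c\kappa bT}{\beta}+\frac{8hM\Theta_T}{c\upsilon},
$$

so (4) implies (5). □

**Remark 1** In [5], the two conventions mentioned in Section 2.2 enter through quoted lemmas. Those lemmas need conventions of this kind, and our proof also applies if their conclusions are simply assumed instead.

(a) Lemma 1 of [5] asserts that, for some $D>0$ and $\rho\in(0,1)$,

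$$
\big|[W(r-1)\cdots W(s)]_{jl}-1/n\big|\le D\rho^{\,r-s}\qquad(r>s). \tag{9}
$$

Connectivity and double stochasticity alone do not imply (9), as two agents who swap states show. If Assumption 1 is replaced by double stochasticity and (9), then (1) holds with $\Lambda=8\tau^2$, where $\tau\ge2$ is any integer with $D\rho^{\tau-1}\le1/(2n)$. This is checked at the end of the Appendix. Theorem 1 then holds with that $\Lambda$.

(b) Some hypothesis outside $\Omega$ is necessary. Take $n=Q_1=1$, $P=I$, $\Omega=[0,1]\times\{0\}$, $\mu_1=1/T$ and $\psi^t(x,y)=x+ay^4$. The data on $\Omega$ do not depend on $a$, with $\beta=L_0=1$ and $\Theta_T=0$. For a sample $\xi=(\xi_1,\xi_2)$, the first coordinate of the estimator is $\xi_1^2+a\mu_1^3\xi_2^4\xi_1$. As $a\to\infty$, each new state is $(1,0)$ with probability tending to $1/2$. The expected regret is therefore at least $T/3$ for large $a$.

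Our proof uses values outside $\Omega$ only to obtain (6). So Theorem 1 also holds if Assumption 4 is imposed only on $\Omega$ and (6) is assumed. The estimator properties quoted in [5, Lemma 3] imply (6).

## 4 An example

Take six agents on a ring. At even times the pairs $\{1,2\},\{3,4\},\{5,6\}$ average their states, and at odd times the pairs $\{2,3\},\{4,5\},\{6,1\}$ do so. Then $\eta=1/2$, $B=2$ and $\Lambda=72$. Let $\Omega=[-1,1]$ and

$$
\psi_j^t(z)=1-\cos(z-a_t)+(-1)^jz,\qquad a_t=\cos\big((t+1)^{1/4}\big).
$$

Assumption 4 holds with $L_0=2$ and $L_1=1$. The sum $\psi^t(z)=6(1-\cos(z-a_t))$ is nonconvex on $\Omega$ whenever $|a_t|>\pi/2-1$.

To check Assumption 3, let $x>y$ in $\Omega$ with $\sin(y-a_t)\ge0$. Then $y\ge a_t$, so $0<x-y\le x-a_t\le2$. Concavity of the sine on $[0,2]$ gives $6\sin(x-a_t)\ge(3\sin2)(x-y)$. The case $x<y$ is symmetric, so we may take $\beta=3\sin2$.

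Here $z^*(t)=a_t$ and $\Theta_T\le(T+2)^{1/4}$. With $\mu_j=(T+1)^{-1/4}$, inequality (4) gives $\mathbb E\,\mathcal R_i^d(T)=O(T^{7/8})$. For the same parameters, the right side of (5) has order $T^{9/8}$.

## 5 Conclusions

Under Assumptions 1–4, the regret bound of [5] follows from one energy inequality, one path estimate and two moment bounds for the estimator. Keeping the term $S(t)$ in the energy inequality makes a separate consensus analysis unnecessary. The argument also gives an explicit network constant and weaker sufficient conditions for sublinear expected regret. We do not claim that the exponent $3/4$ is optimal.

## Appendix

### Proof of Lemma 1

Fix a block $I=\{kB,\dots,(k+1)B-1\}$. Form an undirected graph on the $n(B+1)$ pairs $(j,s)$ with $kB\le s\le(k+1)B$, joining $(l,s)$ to $(j,s+1)$ whenever $s\in I$ and $w_{jl}(s)>0$. The diagonal weights connect all copies of each agent. The connectivity in Assumption 1 then makes the whole graph connected.

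Any two vertices are thus joined by a path of fewer than $n(B+1)$ distinct edges. Place the vertex $(j,s)$ at the point $z_j(s)$. Each edge contributes its own term to $\sum_{s\in I}S(s)$, and this term is at least $\eta$ times the squared length of the edge. The triangle and Cauchy–Schwarz inequalities give

$$
\delta(t)^2\le\frac{n(B+1)}{\eta}\sum_{s\in I}S(s)\qquad(t\in I).
$$

Sum over the $B$ times $t\in I$, and then over the blocks. □

### Proof of Lemma 2

Condition on $\mathcal F_t$ and write $p=\nabla\psi_j^t(z_j(t))$, so that $\|p\|\le L_0$. By Taylor's formula, each of the $Q_j$ terms averaged in $g_j(t)$ has the form

$$
\langle p,\xi\rangle\xi+r,\qquad\|r\|\le\tfrac12\mu_jL_1\|\xi\|^3 .
$$

A standard Gaussian vector satisfies $\mathbb E\,\xi\xi^{\mathrm T}=I$, $\mathbb E\|\xi\|^4=m(m+2)$ and $\mathbb E\|\xi\|^6=m(m+2)(m+4)\le(m+3)^3$. Hence $\langle p,\xi\rangle\xi$ has mean $p$ and $L^2$ norm at most $(m+4)L_0$, while $r$ has $L^2$ norm at most $b_j$. Both claims follow by averaging and the triangle inequality. □

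### Proof of Lemma 3

Let $f$ be the quadratic minimized in (3), and let $x=z_j(t+1)$. For $u\in\Omega$, optimality gives $\langle\nabla f(x),u-x\rangle\ge0$, so $f(u)\ge f(x)+\|u-x\|_P^2$. Written out, this is

$$
\|x-u\|_P^2+\sum_lw_{jl}(t)\|x-z_l(t)\|_P^2\le\sum_lw_{jl}(t)\|z_l(t)-u\|_P^2+\alpha(t)\langle g_j(t),u-x\rangle .
$$

Define the energy $V_t(u)=\sum_j\|z_j(t)-u\|_P^2$. The columns of $W(t)$ sum to one, so summing over $j$ gives

$$
V_{t+1}(u)+\varepsilon S(t)\le V_t(u)+\alpha(t)\sum_j\langle g_j(t),u-z_j(t+1)\rangle . \tag{10}
$$

On $\Omega$ we have $0\le V_t\le M\kappa^2$ and $\|\nabla V_t\|\le2M\kappa$. Put $u_t=z^*(\min\{t,T\})$. Taking $u=u_t$ in (10) yields

$$
\varepsilon S(t)\le V_t(u_t)-V_{t+1}(u_{t+1})+2M\kappa\|u_{t+1}-u_t\|+\alpha(t)X(t),
$$

where the last term is zero for $t>T$. Summing over $t\geq 0$ proves (7). □

### Proof of the claim in Remark 1(a)

This argument is needed only when (9) is assumed in place of the graph conditions.

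Fix the array of points and a time $t$, and let $r=t+\tau$. Start a Markov chain at a uniformly distributed agent $J_t$, and let it move from $l$ to $j$ at time $s$ with probability $w_{jl}(s)$. By double stochasticity every $J_s$ is uniform. Thus $y_s=z_{J_s}(s)$ satisfies $\mathbb E\|y_{s+1}-y_s\|^2=S(s)/n$.

Let $s\in\{t,t+1\}$. By (9), each value of the pair $(J_s,J_r)$ has probability at least $1/(2n^2)$. With $\bar y=\frac1n\sum_jz_j(r)$, it follows for every $l$ that

$$
\|z_l(s)-\bar y\|^2\le\frac1n\sum_j\|z_l(s)-z_j(r)\|^2\le2n\,\mathbb E\|y_s-y_r\|^2\le2\tau\sum_{k=t}^{r-1}S(k).
$$

Hence $\delta(t)^2\le8\tau\sum_{k=t}^{t+\tau-1}S(k)$. Summing over $t$ gives (1) with $\Lambda=8\tau^2$. □

## References

1. Nedić, A., Ozdaglar, A., & Parrilo, P. A. (2010). Constrained consensus and optimization in multi-agent networks. *IEEE Transactions on Automatic Control, 55*(4), 922–938.
2. Shahrampour, S., & Jadbabaie, A. (2018). Distributed online optimization in dynamic environments using mirror descent. *IEEE Transactions on Automatic Control, 63*(3), 714–725.
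3. Pang, Y., & Hu, G. (2023). Randomized gradient-free distributed online optimization via a dynamic regret analysis. *IEEE Transactions on Automatic Control, 68*, 6781–6788.
4. Lu, K., Jing, G., & Wang, L. (2020). Online distributed optimization with strongly pseudoconvex-sum cost functions. *IEEE Transactions on Automatic Control, 65*(1), 426–433.
5. Yan, X., Li, C., Lu, K., & Xu, H. (2024). Random gradient-free method for online distributed optimization with strongly pseudoconvex cost functions. *Control Theory and Technology, 22*, 14–24.
6. Nesterov, Y., & Spokoiny, V. (2017). Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics, 17*, 527–566.
7. *Multi-agent online optimization.* arXiv:2612.43892.
8. Margellos, K., Falsone, A., Garatti, S., & Prandini, M. (2016). Distributed constrained optimization and consensus in uncertain networks via proximal minimization. arXiv:1603.02239.
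9. Nedić, A., Olshevsky, A., Ozdaglar, A., & Tsitsiklis, J. N. (2009). On distributed averaging algorithms and quantization effects. *IEEE Transactions on Automatic Control, 54*(11), 2506–2517.
10. Nedić, A., & Liu, J. (2014). Lyapunov approach to consensus problems. arXiv:1407.7585.
11. Diaconis, P., & Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability, 1*(1), 36–61.
12. Chen, G., & Teboulle, M. (1993). Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization, 3*(3), 538–543.
13. Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of the 20th International Conference on Machine Learning* (pp. 928–936).
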